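\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Steering bent magnetic microswimmers in the plane\\ with a single coil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar magneto-elastic microswimmer is usually driven by two components of a uniform magnetic field. In this paper, we show that bending the swimmer makes one of them unnecessary. We consider the 3-link swimmer with positive magnetic moments and resistive-force drag, whose last joint may be bent at rest. We prove that an arbitrarily weak field of fixed direction can make it settle at any position and orientation if and only if this joint is bent and the drag is anisotropic. In that case, the same scalar control also sends any number of identical non-interacting swimmers, starting at rest with distinct known orientations, exactly to independent targets. On the way, their centers follow independent prescribed paths to any accuracy, up to a change of time. With $N\ge3$ links, any positive moments and anisotropic drag, the same holds for almost every rest shape. These results come from a necessary and sufficient condition, valid for every analytic planar magneto-elastic body with finitely many degrees of freedom, a nonzero moment and simple relaxation rates.
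\end{abstract}

\section{INTRODUCTION}

Inertia plays no role in the motion of a microswimmer, which can only progress through non-reciprocal deformations \cite{Purcell}. Artificial swimmers can obtain such deformations from a uniform magnetic field acting on a flexible magnetized body \cite{Dreyfus,ADGZ15}. Each component of this field needs its own source, which we call a coil, and all the swimmers feel the same field. Two basic questions follow: how many coils are needed, and how many swimmers can they steer?

The standard model is a chain of magnetized segments joined by springs. When the chain is straight at rest, its local controllability is delicate, because the parallel component of the field does not act on it \cite{GP,Addendum,Moreau,GLMP24}. Oscillating fields nevertheless move it in a chosen direction \cite{ADGZ17}, and a related swimmer with a magnetic head follows curves in simulations \cite{PBG}. In \cite{Bent}, Giraldi, Lissy, Moreau and Pomet bend one joint of the 3-link swimmer and prove that its position is then locally controllable. To go beyond local motions they invert the dynamics along a given trajectory, but this method breaks down when the swimmer straightens.

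All these works use at least two components of the field and deal with one swimmer. A field of fixed direction is known to propel some swimmers along its axis \cite{LM}. Independent control of several swimmers usually relies on differences between them \cite{AK}. Finite ensembles of identical systems are controllable for generic driftless dynamics with at least two inputs \cite{AS}, but this does not cover a given swimmer with a drift and one input.

In this paper, we show that the bend introduced in \cite{Bent} replaces a coil. We determine exactly which of the 3-link swimmers of \cite{Bent} with positive moments can be steered globally by a weak field of fixed direction. We also prove that a coil which steers one of them steers any number of identical non-interacting copies, provided their initial orientations differ.

The mechanism is the following. A weak constant field contracts the circle of orientations towards the axis of the coil, and the opposite field expands it. A small pulse turns a bent swimmer slightly, even when its moment lies along the axis. Placed between a contraction and an expansion, this slight turn becomes a finite M\"obius transformation of the circle. Such a rescaling is a classical device for groups of one-dimensional diffeomorphisms \cite{Nakai,Rebelo}. M\"obius transformations then allow us to isolate any one swimmer from the others. To check the hypotheses for all parameter values, we use analyticity to replace weak fields by strong ones. These straighten the swimmer, and the computations can then be done by hand.

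Section \ref{model} presents the model and states the results. In Section \ref{explicit}, we construct the control for a general planar body. Section \ref{links} applies this construction to chains of segments, and Section \ref{persp} lists some open questions.

\section{SWIMMER MODEL AND CONTROLLABILITY RESULTS}\label{model}

\subsection{Formulation of the Problem}

We identify the plane with $\C$. The field is $h(t)\mathbf e_x$, and the real function $h$ is the only control.

\subsubsection{The $N$-link swimmer}
It consists of segments $S_1,\dots,S_N$ of length $\ell$, with directions $\theta_j$ and magnetic moments $M_je^{i\theta_j}$, where $M_j>0$. Springs of stiffness $\kappa$ act on the angles $\alpha_j=\theta_{j+1}-\theta_j$, and are at rest when $\alpha=\alpha^0\in(-\pi,\pi)^{N-1}$. The drag is given by Resistive Force Theory \cite{GH}, with coefficients $\xi,\eta>0$. We choose units in which $\ell=\kappa=\eta=1$. The dissipation, the elastic energy and the total moment are then
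$$
\sum_j\int_{S_j}(\xi u_\parallel^2+u_\perp^2),\quad E=\tfrac12|\alpha-\alpha^0|^2,\quad m=\sum_jM_je^{i\theta_j},
$$
where $u_\parallel,u_\perp$ are the tangential and normal velocities. The swimmer of \cite{Bent} corresponds to $N=3$ and $\alpha^0=(0,\alpha_0)$.

\subsubsection{General bodies}
A \emph{planar body} has a configuration $q$ made of a position, an orientation and a shape $\alpha$ in an open subset of $\R^d$. It carries three real analytic objects:
\begin{itemize}
\item a Riemannian metric (the dissipation), invariant under translations and rotations;
\item an energy $E(\alpha)$, with a nondegenerate minimum at $\alpha^0$;
\item a moment $m\in\C$, which rotates with the body, is invariant under translations, and is nonzero when $\alpha=\alpha^0$.
\end{itemize}
No particular drag law is assumed.

\subsubsection{Dynamics}
The balance of forces and torques reads
\begin{equation}\label{sys}
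\dot q=f_0+hf_1,\quad f_0=-\grad E,\quad f_1=\grad\re m .
\end{equation}
When $h=0$, the shape obeys an autonomous gradient equation. Its linearization at $\alpha^0$ is diagonalizable with negative eigenvalues $-\lambda_1,\dots,-\lambda_d$. We call the $\lambda_i$ the \emph{relaxation rates}, and denote by $\beta$ the coordinates of $\alpha-\alpha^0$ in an eigenbasis.

\subsection{Center, Heading and Steerability}

Let the body relax from $q$ without any field, its shape being in the basin of $\alpha^0$. Let $\psi(q)$ be the limit of $\arg m$, and $z(q)$ the limit position of a point attached to the rest shape. These functions are analytic, because the convergence is exponential, uniformly for shapes in a complex neighborhood of $\alpha^0$. They are equivariant under rigid motions, so $(z,\psi,\beta)$ is a system of coordinates.

\begin{mylem}\label{normal}
For a suitable choice of the attached point, and after multiplying $h$ by a positive constant, \eqref{sys} becomes
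\begin{equation}\label{nf}
\begin{aligned}
\dot z&=h\,O(|\beta|),\qquad \dot\psi=h\,\bigl(-\sin\psi+O(|\beta|)\bigr),\\
\dot\beta_i&=-\lambda_i\beta_i+O(|\beta|^2)+O(|h|).
\end{aligned}
\end{equation}
\end{mylem}

\emph{Proof.} Let $u$ be $\psi$, $\re z$ or $\im z$. By construction $f_0u=0$, that is, $dE(\grad u)=0$. Expanding to first order in $\beta$, we see that $\grad u$ has no shape component at $\beta=0$. Since $\re m=|m|\cos\psi$ there, we obtain
$$
f_1u=-|m|\sin\psi\,\langle\grad\psi,\grad u\rangle\quad\text{at }\beta=0 .
$$
At $\beta=0$, equivariance shows that $|\grad\psi|$ is constant and that $\langle\grad\psi,\grad z\rangle$ is a constant multiple of $e^{i\psi}$. Changing the attached point adds $\varrho e^{i\psi}$ to $z$, and a suitable $\varrho\in\C$ cancels this multiple. \hfill$\square$

We call $z$ the \emph{center} and $\psi$ the \emph{heading}. Both are constant while the field is off, and they describe the rest state at which the body then settles.

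A \emph{pulse} is a piecewise constant control on a bounded interval $[0,T]$. By \eqref{nf}, there is $\epsilon_0>0$ such that solutions starting at rest satisfy $\beta=O(\|h\|_\infty)$, uniformly in $T$, whenever $\|h\|_\infty\le\epsilon_0$. We call such pulses \emph{weak}. For a body starting at rest with heading $\psi$, let $\Phi_h(\psi)$ be the final heading and $Z_h(\psi)$ the displacement of the center. These quantities are analytic in $\psi$ and in the values and durations of the pulse. A half-turn of the plane gives
\begin{equation}\label{half}
\Phi_{-h}(\psi+\pi)=\Phi_h(\psi)+\pi,\quad Z_{-h}(\psi+\pi)=-Z_h(\psi).
\end{equation}

\begin{mydef}\label{def}
A body is \emph{$n$-steerable} if the following holds for all headings $\psi^0_1,\dots,\psi^0_n$ distinct modulo $2\pi$, all continuous paths $\gamma_1,\dots,\gamma_n:[0,1]\to\C$, every angle $\phi_*$ and all $\epsilon,\delta>0$. There is a pulse on some $[0,T]$, with $\|h\|_\infty\le\epsilon$, such that the $n$ solutions of \eqref{sys} starting at rest from $(\gamma_k(0),\psi_k^0)$ satisfy, for every $k$:
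\begin{itemize}
\item[(i)] $z_k(T)=\gamma_k(1)$;
\item[(ii)] $\psi_k(T)$ is within $\delta$ of $\psi_k^0+\phi_*$ modulo $2\pi$, with equality for $k=1$;
\item[(iii)] $|z_k(t)-\gamma_k(\tau(t))|<\delta$ on $[0,T]$, where $\tau$ is a continuous nondecreasing map onto $[0,1]$, independent of $k$.
\end{itemize}
\end{mydef}

In particular, a $1$-steerable body can be made to settle exactly at any position and orientation. The headings have to be distinct, since two copies starting at rest with the same heading remain translates of each other.

\subsection{Main Results}

\begin{mythm}\label{three}
Let $N=3$, $M_1,M_2,M_3>0$ and $\alpha^0=(0,\alpha_0)$ with $|\alpha_0|<\pi$. If $\alpha_0\neq0$ and $\xi\neq\eta$, the swimmer is $n$-steerable for every $n$. Otherwise, it is not even $1$-steerable.
\end{mythm}

\begin{mythm}\label{many}
Let $N\ge3$, $M_1,\dots,M_N>0$ and $\xi\ne\eta$. For all $\alpha^0$ in an open subset of full measure of $(-\pi,\pi)^{N-1}$, the $N$-link swimmer is $n$-steerable for every $n$. For $\alpha^0=0$, it is not $1$-steerable.
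\end{mythm}

Both results rest on the following criterion.

\begin{mythm}\label{crit}
For a planar body with pairwise distinct relaxation rates, the following are equivalent:
\begin{itemize}
\item[(a)] it is $1$-steerable;
\item[(b)] it is $n$-steerable for every $n$;
\item[(c)] it satisfies the two conditions
\begin{itemize}
\item[(T)] $\Phi_h(0)\neq0$ for some weak pulse $h$;
\item[(S)] the displacements $Z_h(\psi)$, for all weak pulses $h$ and all $\psi$, span the plane.
\end{itemize}
\end{itemize}
\end{mythm}

\begin{rmk}\label{straight}
A straight swimmer lying on the axis is an equilibrium for every $h$, so it is not $1$-steerable. The obstruction is not limited to this initial state. Indeed, $|f_1|\le C(|\beta|+|\sin\psi|)$ when $\alpha^0=0$. By \eqref{nf}, the region $|\beta|\le|\sin\psi|$ is then forward invariant under small enough fields, and $|\dot\psi|\le 2C|h\sin\psi|$ in it. Hence, in such fields, a straight swimmer starting at rest never turns across the axis of the coil.
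\end{rmk}

\section{EXPLICIT CONTROL WITH ONE COIL}\label{explicit}

In this section, we prove Theorem \ref{crit}. The implications (b)$\Rightarrow$(a)$\Rightarrow$(c) are clear, so we assume (T) and (S).

A \emph{family} of pulses has fixed switching times, and values that depend continuously on a parameter $s$ in a compact set. During a pause, $z$ and $\psi$ are constant and $\beta$ decays exponentially. Hence, if two families are separated by a long pause, their combined effect is uniformly close to the composition of their separate effects. We insert such pauses without further mention.

\subsection{Turning the Swimmers}

A continuous family $g_s$ of maps of the circle is \emph{free} if, for every $\delta>0$, there is a family of pulses $h_s$ bounded by $\delta$ with two properties. First, $\Phi_{h_s}$ is uniformly $\delta$-close to $g_s$. Second, the center of a body starting at rest stays within $\delta$ of its initial position at all times. Compositions of free families are free.

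The M\"obius group $PSL_2(\R)$ acts on the circle through the coordinate $u=\tan(\psi/2)$. It contains the rotations.

\begin{mylem}\label{mobius}
Every continuous path of M\"obius maps is free.
\end{mylem}

\emph{Proof.} The flow of $\dot\psi=-\sin\psi$ is the dilation $\Delta_t:u\mapsto e^{-t}u$. Apply the constant field $\delta t$ during a time $1/\delta$, and let $\delta\to0$. Since $\beta=O(\delta)$, system \eqref{nf} shows that $\Delta_t$ is a free family for $t$ in any compact interval.

Take $h$ as in (T), and write $\Phi_{sh}$ in the coordinate $u$. As $s\to0$, this map tends to the identity in $C^1$. By analyticity, $\chi_s=\Phi_{sh}(0)$ is nonzero with a constant sign $\varsigma=\pm1$ for small $s>0$. Therefore, for every finite $u$,
$$
|\chi_s|^{-1}\,\Phi_{sh}(|\chi_s|\,u)\longrightarrow u+\varsigma\quad\text{as }s\to0^+ .
$$
These maps are increasing homeomorphisms of the circle, so the convergence is uniform on the circle. Each of them is obtained by placing the pulse $sh$ between two free dilations, with a field and a motion of the center of size $O(s)$. Thus $U:u\mapsto u+\varsigma$ is free.

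By \eqref{half}, the conjugate of $U$ by the half-turn $u\mapsto-1/u$ is free too. This conjugate is $L:u\mapsto u/(1-\varsigma u)$. The matrix of $UL$ has trace $1$, so $(UL)^3$ is the identity map. Hence $U^{-1}=LULUL$ and $L^{-1}=ULULU$ are free. Conjugating by dilations, we obtain all the triangular unipotent matrices, and these generate $PSL_2(\R)$. So every M\"obius map is free.

Finally, the conjugates of the generator of $\Delta_t$ span $\mathfrak{sl}_2(\R)$. For suitable fixed $g_1,g_2,g_3$, the products $\prod_{i=1}^3g_i\Delta_{t_i}g_i^{-1}$ therefore give a chart near the identity. Any path is the pointwise product of a constant and finitely many paths in this chart, so it is free. \hfill$\square$

\subsection{Distinguishing the Swimmers}

\begin{mylem}\label{diff}
The differences $Z_h(\phi)-Z_h(\phi')$, for all weak pulses $h$ and all $\phi,\phi'$, span the plane.
\end{mylem}

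\emph{Proof.} Otherwise, there is $\nu\neq0$ such that $\nu\cdot Z_h(\psi)$ is independent of $\psi$ for every weak pulse. Let $F=\nu\cdot z$. Differentiating with respect to the durations of the pulse, we find that every function $w=f_{i_1}\cdots f_{i_r}F$, with $r\ge1$, is constant on the circle $\beta=0$. For such a $w$ and every $p\ge0$, we have at $\beta=0$
$$
f_1f_0^{\,p}w=\sum_i(-\lambda_i)^p\,(\partial_{\beta_i}w)(f_1\beta_i).
$$
The left side is constant and the $\lambda_i$ are distinct. Hence each product $(\partial_{\beta_i}w)(f_1\beta_i)$ is constant on the circle. But $f_1\beta_i$ changes sign when $\psi$ becomes $\psi+\pi$, so it vanishes somewhere, and each product is zero.

Thus $f_1w=0$ at $\beta=0$. We also have $f_0w=f_0F=f_1F=0$ there, by \eqref{nf}. All the iterated derivatives of $F$ therefore vanish at rest. By analyticity in the durations, $\nu\cdot Z_h=0$ for every weak pulse, which contradicts (S). \hfill$\square$

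\subsection{Moving One Swimmer Among Many}

Fix $n$ and $0<\epsilon\le\epsilon_0$. A \emph{move} consists of $n$ initial headings, $n$ final headings and $n$ displacements, all continuous in a parameter ranging over a compact set. It is \emph{feasible with radius $r$} if, for every $\delta>0$, some family of pulses bounded by $\epsilon$ achieves it up to $\delta$, while each center stays within $r+\delta$ of its starting point.

Two feasible moves can be chained when their headings match, and the radii add up. To see this, choose the pulses of the second move first, and then achieve the first move accurately enough. Moreover, a uniform limit of feasible moves with the same initial headings and radius is feasible.

\begin{mylem}\label{address}
For every $r>0$, there is $\rho\in(0,r)$ with the following property. Let $\psi_1,\dots,\psi_n$ be distinct and let $1\le j\le n$. Consider the move, with parameter $|d|\le\rho$, that restores all the headings, shifts swimmer $j$ by $d$, and shifts the others by $0$. This move is feasible with radius $r$.
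\end{mylem}

\emph{Proof.} Fix a weak pulse $h$ and two headings $\phi\neq\phi'$. For $s\in[0,s_0]$ with $s_0$ small, $\Phi_{sh}$ is an increasing diffeomorphism and $\|sh\|_\infty\le\epsilon$. Let $g_s$ be the M\"obius map that agrees with $\Phi_{sh}$ at $\phi$, and agrees with it to first order at $\phi'$. Let $v$ be a projective coordinate equal to $0$ at $\phi'$ and to $\infty$ at $\phi$, and let $B_\lambda:v\mapsto\lambda v$ for $\lambda>0$. Choose a M\"obius map $g$ with $g(\psi_j)=\phi$.

We apply the free map $B_\lambda g$, then the pulse $sh$, then the free family $(g_sB_\lambda g)^{-1}$. The headings are transformed by
$$
g^{-1}B_\lambda^{-1}\,(g_s^{-1}\Phi_{sh})\,B_\lambda\, g .
$$
The map $g_s^{-1}\Phi_{sh}$ fixes $\infty$, and it fixes $0$ with derivative $1$. So, as $\lambda\to0$, all the headings are restored, uniformly in $s$. When the pulse starts, swimmer $j$ has heading $\phi$ and the other headings tend to $\phi'$. In the limit, we obtain a feasible move of radius $O(s_0)$ that shifts swimmer $j$ by $Z_{sh}(\phi)$ and the others by $Z_{sh}(\phi')$.

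If instead $g$ sends no $\psi_k$ to $\phi$, all the swimmers are shifted by $Z_{sh}(\phi')$. By \eqref{half}, the opposite shifts are feasible in both cases. Chaining two moves, we can therefore shift swimmer $j$ alone by $\pm w(s)$, where
$$
w(s)=Z_{sh}(\phi)-Z_{sh}(\phi'),\qquad w(0)=0 .
$$
Lemma \ref{diff} provides two such curves with $w_1(1),w_2(1)$ independent. The analytic function $\det(w_1'(s_1),w_2'(s_2))$ is then not identically zero. So it is nonzero at some point $(s_1^*,s_2^*)$ with arbitrarily small positive coordinates. The map
$$
(s_1,s_2)\mapsto w_1(s_1)+w_2(s_2)-w_1(s_1^*)-w_2(s_2^*)
$$
has a continuous local inverse on a disc $|d|\le\rho$. Chaining the four corresponding moves proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{crit}}

Take the data of Definition \ref{def}, let $r=\delta/4$, and let $\rho$ be given by Lemma \ref{address}. Divide $[0,1]$ into pieces on which every $\gamma_k$ oscillates by less than $\rho$. We chain the following moves:
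\begin{itemize}
\item for each piece and each $k$, shift swimmer $k$ by the increment of $\gamma_k$ on this piece;
\item for each $k$, shift swimmer $k$ by a parameter $d_k$, with $|d_k|\le\rho$;
\item rotate all the headings by $\phi_*+t$, with a parameter $|t|\le\rho$, using Lemma \ref{mobius}.
\end{itemize}
We achieve this chain with errors smaller than $\rho$ in every radius and at every junction. The final values are
$$
z_k=\gamma_k(1)+d_k+e_k,\qquad\psi_k=\psi_k^0+\phi_*+t+e_k',
$$
where $e_k$ and $e'_k$ are continuous in $(d,t)$ and smaller than $\rho$. By Brouwer's theorem, the map $(d,t)\mapsto-(e_1,\dots,e_n,e_1')$ has a fixed point. The corresponding pulse satisfies (i) and (ii).

Let $\tau$ run through each piece during the moves attached to it, and set $\tau=1$ afterwards. Then $|z_k-\gamma_k(\tau)|\le r+3\rho<\delta$ at all times, which is (iii). \hfill$\square$

\begin{rmk}
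At rest, the end $\mathbf x$ of $S_1$ is at $z+\varrho e^{i\psi}$ for a constant $\varrho$. If we fix $t=0$ and add a long final pause, the same fixed point argument prescribes $\mathbf x_1,\dots,\mathbf x_n$ exactly at a finite time. This is the partial controllability studied in \cite{Bent}, now global and with one input, but in large time. The shapes stay within $O(\epsilon)$ of $\alpha^0$ throughout, so a bent swimmer never meets the straight shape.
\end{rmk}

\section{APPLICATION TO THE $N$-LINK SWIMMER}\label{links}

\subsection{Reduction to the Straight Configuration}

Let $\mathbf c$ be the centroid of the swimmer. The midpoint of $S_j$ is $\mathbf c+\sum_kC_{jk}e^{i\theta_k}$, where
$$
C_{jk}=\tfrac12\operatorname{sgn}(j-k)+\tfrac{2k-N-1}{2N},\qquad\textstyle\sum_jC_{jk}=0 .
$$
The total force vanishes if and only if
\begin{equation}\label{force}
\begin{aligned}
N\dot{\mathbf c}&=(1-\xi)\textstyle\sum_ju_je^{i\theta_j},\\
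u_j&=\re(e^{-i\theta_j}\dot{\mathbf c})+\textstyle\sum_kC_{jk}\sin(\theta_j-\theta_k)\,\dot\theta_k .
\end{aligned}
\end{equation}
If $\xi=1$, the centroid never moves. With Remark \ref{straight}, this proves the negative statements of Theorems \ref{three} and \ref{many}. From now on, we assume $\xi\ne1$.

Equation \eqref{force} gives $\dot{\mathbf c}=\cA(\dot\theta)$, where $\cA=\cA^x+i\cA^y$ is a one-form on $\R^N$. Let a subscript denote the part of a form whose coefficients are homogeneous of that degree in $\theta$. Expanding \eqref{force}, we find $\cA_0=0$, $\cA^y_1=0$, $\cA_2^x=0$ and
\begin{equation}\label{curv}
d\cA_1^x(v,w)=\frac{1-\xi}{N\xi}\sum_{j,k}\Bigl(\operatorname{sgn}(j-k)+\frac{k-j}N\Bigr)v_jw_k .
\end{equation}
This two-form is nonzero. Let $\one=(1,\dots,1)$. Rotation invariance gives $\partial_\one\cA^y_2=\cA_1^x$, so $d\cA_2^y\ne0$ as well. Finally, the reversal $R:\theta_j\mapsto\theta_{N+1-j}$ changes $C$ into $-C$, and hence $R^*\cA=-\cA$.

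Let $G(\theta)$ be the matrix of the dissipation, minimized over $\dot{\mathbf c}$. It is bounded, uniformly positive definite, and even in $\theta$ by mirror symmetry. Set $D=\operatorname{diag}(M_j)$, and define $K$ and $a$ by $\theta^TK\theta=|\alpha|^2$ and $a\cdot\theta=\alpha^0\cdot\alpha$. The map $\alpha^0\mapsto a$ is a linear bijection onto the hyperplane $a\cdot\one=0$. On the angles, the vector fields are
$$
f_0=G(\theta)^{-1}(a-K\theta),\qquad f_1=-G(\theta)^{-1}D\sin\theta .
$$
With $G=G(0)$, $A=G^{-1}D$ and $b=G^{-1}a$, we have
\begin{equation}\label{exp}
f_0=b-G^{-1}K\theta+O(|\theta|^2),\quad f_1=-A\theta+O(|\theta|^3).
\end{equation}
The matrix $A$ is self-adjoint for $G$, with positive eigenvalues. Moreover,
\begin{equation}\label{gram}
v^TGv=\textstyle\int_0^Ny^2,
\end{equation}
where $y$ is continuous, has mean zero, and has slope $v_j$ on $[j-1,j]$. The entries of $G$ are thus, up to a factor $N$, covariances of nonconstant nondecreasing functions, so they are positive. By the Perron--Frobenius theorem applied to $A^{-1}=D^{-1}G$, a positive eigenvector of $A$ belongs to its smallest eigenvalue, which is simple.

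We use two classical facts about the analytic fields $f_0,f_1$ on $\R^N$. First, the point $0$ lies on an immersed analytic submanifold $\mathcal O$, invariant under both flows, whose tangent spaces are spanned by the Lie algebra that they generate \cite{Nagano}. Second, if $\dim\mathcal O=N$, the set reachable from $0$ by pulses has interior points \cite{SJ}. Note that $T_0\mathcal O$ contains $b$ and is invariant under $A$.

Let $p$ be a rest state with heading $0$. Let $\mathcal R\subset\R^N$ be the closure of the set reached from $p$ by pulses \emph{of any size}. This set is forward invariant under every pulse.

\begin{mylem}\label{transfer}
Conditions (T) and (S) hold if
\begin{itemize}
\item[(H1)] $0\in\mathcal R$;
\item[(H2)] $\dim\mathcal O=N$;
\item[(H3)] there is no homogeneous one-form $\omega$ that satisfies $\omega(A\theta)\equiv\omega(b)\equiv0$ and $d\omega\in\{d\cA_1^x,\,d\cA_2^y\}$.
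\end{itemize}
\end{mylem}

\emph{Proof.} For the $N$-link swimmer, solutions are global and every shape relaxes to $\alpha^0$. So $z$ and $\psi$ are analytic everywhere, and $\Phi_{sh}$, $Z_{sh}$ are analytic in $s\in\R$. Hence (T) and (S) may be tested with pulses of any size.

By (H1) and (H2), $\mathcal R$ has interior points. If (T) failed, $\psi$ would vanish on $\mathcal R$, hence everywhere. This is absurd, since $\partial_\one\psi=1$.

If (S) fails, some $F=\nu\cdot z$ with $\nu=(\nu_x,\nu_y)\ne0$ is constant along all trajectories from $p$. Then $f_1F$, which depends only on $\theta$, vanishes on $\mathcal R$, hence everywhere. Write $z=\mathbf c+\zeta(\theta)$. The one-form $\sigma=\nu\cdot(\cA+d\zeta)$ annihilates both $f_0$ and $f_1$. By \eqref{exp}, its lowest nonzero homogeneous part annihilates $b$ and $A\theta$. In particular, $\sigma_0=0$.

If $\nu_x\ne0$, then $\omega=\sigma_1/\nu_x$ contradicts (H3). If $\nu_x=0$, then $\sigma_1$ is closed. Now, a closed homogeneous form that annihilates $A\theta$ is zero, because its primitive is constant along the contracting flow $e^{-tA}$. So $\sigma_1=0$, and $\omega=\sigma_2/\nu_y$ contradicts (H3). \hfill$\square$

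One magnetization profile, for which $M=(M_1,\dots,M_N)$ is parallel to $G\one$, needs a separate argument.

\begin{mylem}\label{special}
Let $N\ge3$, and suppose that $\one$ is an eigenvector of $A$. There is at most one germ at $0$ of an analytic hypersurface $W$ such that $f_1$ is tangent to $W$ and $T_0W$ is $G$-orthogonal to $\one$. If $W$ exists, then:
\begin{itemize}
\item[(i)] if $f_0$ is tangent to $W$, so are $G(\theta)^{-1}a$ and $G(\theta)^{-1}K\theta$;
\item[(ii)] the fields $G(\theta)^{-1}a'$, with $a'\cdot\one=0$, are not all tangent to $W$.
\end{itemize}
\end{mylem}

\emph{Proof.} The eigenvalue of $\one$ is the smallest one, so it is not a sum of two or more eigenvalues. Write $W$ as a graph over $T_0W$. The tangency of $f_1$ then determines its Taylor coefficients recursively, which gives uniqueness. Since $f_1$ is odd, it follows that $W=-W$. If $f_0$ is tangent to $W$, so is $-f_0(-\theta)=G(\theta)^{-1}(-a-K\theta)$. This proves (i).

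If (ii) fails, $W$ is everywhere $G(\theta)$-orthogonal to $\one$. Since $f_1$ is tangent to $W$, this means that $W=\{\sum_jM_j\sin\theta_j=0\}$ near $0$. Comparing normals, we obtain
\begin{equation}\label{par}
G(\theta)\one\parallel D\cos\theta\quad\text{on }W .
\end{equation}
By reversal symmetry $M_N=M_1$, so $M'=\sum_{j<N}M_j$ exceeds $M_N$. The curve
$$
\theta(t)=(0,\dots,0,t)-\arg(M'+M_Ne^{it})\,\one
$$
is therefore analytic on $[0,\pi]$. It lies in $W$ for small $t$, so \eqref{par} holds all along it. At $\theta(\pi)=(0,\dots,0,\pi)$, the segments are collinear and $G(\theta)=\Sigma G\Sigma$, with $\Sigma=\operatorname{diag}(1,\dots,1,-1)$. Then \eqref{par} reads $G\Sigma\one\parallel M\parallel G\one$, which is impossible since $G$ is invertible. \hfill$\square$

\subsection{Proof of Theorem \ref{many}}

\subsubsection{Simple spectra}
We first show that the positive eigenvalues of $A$ and of $G^{-1}K$ are simple, by classical shooting arguments \cite{GK}. Represent an eigenvector, with eigenvalue $\lambda>0$, by the nodal values $y_0,\dots,y_N$ of the function $y$ in \eqref{gram}. It suffices to show that $y_0=0$ implies $y=0$. We test the eigenvalue equation against the hat functions $\varphi_0,\dots,\varphi_N$.

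For $A$, this gives a three-term recurrence in which the leading coefficient $M_j+\lambda/6$ is nonzero. So $y_0$ determines $y$.

For $G^{-1}K$, set $\tau_j=y_{j+1}-2y_j+y_{j-1}$ for $0<j<N$, and $\tau_j=0$ otherwise. We obtain
$$
\tau_{j+1}-2\tau_j+\tau_{j-1}=\lambda\textstyle\int y\,\varphi_j,\qquad 0\le j\le N .
$$
If $y_0=y_1=0$, then $y=0$ by induction. If $y_0=0<y_1$, induction shows that $y_j$ and $\tau_j$ increase strictly for $0\le j\le N$. This contradicts $\tau_N=0$.

\subsubsection{Hypothesis (H2)}
Suppose that $a\cdot v\ne0$ for every eigenvector $v$ of $A$ not parallel to $\one$. This excludes finitely many proper subspaces of $\{a\cdot\one=0\}$. Since the spectrum is simple, $T_0\mathcal O$ contains all these eigenvectors. So (H2) holds, unless $\one$ is an eigenvector and $\mathcal O=W$ near $0$. By Lemma \ref{special}, this last case confines $a$ to one more proper subspace.

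\subsubsection{Hypothesis (H3)}
For each of the two values of $d\omega$, at most one homogeneous $\omega$ annihilates $A\theta$, since the difference of two such forms is closed. This form is nonzero and does not depend on $a$. The vectors $b$ with $\omega(b)\equiv0$ form a subspace, which cannot contain a hyperplane $\ker l$. Indeed, we would then have $\omega=P(\theta)\,l$ with $P(\theta)\,l(A\theta)\equiv0$, so $\omega=0$. Thus (H3) excludes at most two more proper subspaces of $\{a\cdot\one=0\}$.

\subsubsection{Conclusion}
Choose $\alpha^0$ small and outside all these subspaces. Then $p$ is close to $0$, so it lies in the basin of this sink of $f_1$. Strong short pulses approximate the flow of $f_1$, and (H1) follows. By Lemma \ref{transfer}, there are pulses $h,h',h''$ and headings $\psi',\psi''$ such that
$$
\Phi_h(0)\ne0,\qquad\det\bigl(Z_{h'}(\psi'),Z_{h''}(\psi'')\bigr)\neq0
$$
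for this rest shape.

These two quantities are analytic functions of $\alpha^0$ wherever $m\neq0$. So is the discriminant of the relaxation rates, which is nonzero at $\alpha^0=0$ by the first step. In $(-\pi,\pi)^{N-1}$, the equation $m=0$ defines a closed submanifold of codimension two, since its solutions are not collinear shapes. Its complement is therefore connected. Hence the three functions are all nonzero on an open set of full measure, where Theorem \ref{crit} applies. \hfill$\square$

\subsection{Proof of Theorem \ref{three}}

By mirror symmetry, we may assume $0<\alpha_0<\pi$. We have $a=\alpha_0(0,-1,1)$ and
$$
\hat G:=12\,G=\begin{pmatrix}3&3&1\\3&7&3\\1&3&3\end{pmatrix},\qquad b\parallel(4,-7,9).
$$
We check the hypotheses of Theorem \ref{crit} and Lemma \ref{transfer} for all values of the parameters.

\subsubsection{Relaxation rates}
If the two rates were equal to $\lambda$, the least dissipation at the rest shape for a prescribed $\dot\alpha$ would be $|\dot\alpha|^2/\lambda$.

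For $\dot\alpha=(0,1)$, the rod $S_1\cup S_2$ turns at some rate $w$ and $S_3$ turns at rate $w+1$. The dissipation is at least $(8w^2+(w+1)^2)/12\ge2/27$, so $1/\lambda\ge2/27$.

On the other hand, keep $S_3$ fixed and take $\dot\theta=(2,-1,0)$. The dissipation is $2/3$ and $|\dot\alpha|^2=10$, so $1/\lambda\le1/15$. Since $1/15<2/27$, the rates are distinct.

\subsubsection{Hypothesis (H1)}
We follow the equilibrium of the swimmer as a constant field $h$ grows from $0$ to $\infty$. Write $\theta=(-x_1,-x_2,x_3)$ and $t_j=hM_j\sin x_j$. The critical points of $V=E-h\re m$ are given by
\begin{equation}\label{eq}
x_1+t_1=x_2,\quad x_3+t_3=\alpha_0-x_2,\quad t_3=t_1+t_2 .
\end{equation}
The state $p$ has $x_1=x_2\in(0,\alpha_0)$ and $x_3=\alpha_0-x_2$. After dividing the last equation by $h$, the implicit function theorem gives a unique solution $\theta(h)$ near $p$ for small $h>0$.

Along the trajectory from $p$ in this field, $V$ decreases. Hence $E=O(h)$ and $\re m\ge|m(p)|$, so the trajectory stays near $p$ and converges to $\theta(h)$. Thus $\theta(h)\in\mathcal R$ for small $h$.

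Next, we show that every solution of \eqref{eq} with $h>0$ and $x_j\in(0,\pi)$ is a nondegenerate minimum. For $x,t>0$ with $x+t<\pi$, and for all $v,w$, we have
\begin{equation}\label{ineq}
(w-v)^2+t\cot x\;v^2\ \ge\ t\cot(x+t)\,w^2 .
\end{equation}
Indeed, concavity gives $\sin x+t\cos x\ge\sin(x+t)>0$. So the left side is strictly convex in $v$, with minimum $tw^2\cos x/(\sin x+t\cos x)$. Then \eqref{ineq} reduces to $\sin t\ge t\cos x\cos(x+t)$. This holds because $\cos x\cos(x+t)\le\cos^2(t/2)$ and $\tan(t/2)\ge t/2$.

By \eqref{eq} and \eqref{ineq}, the Hessian of $V$ satisfies
\begin{multline*}
(v_2-v_1)^2+(v_3-v_2)^2+\textstyle\sum_jt_j\cot x_j\,v_j^2\\
\ge t_3\bigl(\cot x_2+\cot(\alpha_0-x_2)\bigr)v_2^2 .
\end{multline*}
The bracket is positive since $\alpha_0<\pi$. If $v_2=0$, the Hessian is positive in $(v_1,v_3)$ by the strict convexity above. So it is positive definite.

Along the branch $\theta(h)$, \eqref{eq} gives $x_j<\alpha_0$. No $x_j$ can reach $0$ at a finite $h>0$, because \eqref{eq} would then force $x_1=x_2=x_3=\alpha_0=0$. The branch thus extends to all $h>0$. The $t_j$ are bounded, so $\theta(h)\to0$ as $h\to\infty$. The set of $h$ such that $\theta(h)\in\mathcal R$ is nonempty and closed. It is also open, because these equilibria are hyperbolic sinks. Hence $0\in\mathcal R$.

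\subsubsection{Hypothesis (H2)}
The vector $b$ is not an eigenvector of $A$, since $(Db)_1\neq0=a_1$. So $\dim\mathcal O\ge2$. Suppose that $\dim\mathcal O=2$. Then $T_0\mathcal O$ is $G$-orthogonal to an eigenvector $v$ with $a\cdot v=0$. Since $(1,0,0)$ is not an eigenvector, we can take $v=(t,1,1)$. Normalize $D$ so that $Dv=\hat Gv$. Then $t\ne0$ and
$$
M=(3+4/t,\ 3t+10,\ t+6).
$$
The moments are positive, so either $t>0$ or $-10/3<t<-4/3$.

We claim that $1$ is not a sum of two of the other eigenvalues of $\hat G^{-1}D$, repetitions allowed. If $t>0$, then $1$ is the smallest eigenvalue. If $t<0$, then $\sum M_j=19+4t+4/t$ lies in $(4,11]$. The Rayleigh quotients of $\one$ and $(1,-1,1)$ are $\sum M_j/27<1/2$ and $\sum M_j/3>1$. So one of the other eigenvalues is below $1/2$ and the last one is above $1$, which proves the claim.

Near $0$, write $\mathcal O$ as the set of points $w+Q(w)v+O(|w|^3)$, with $w\in T_0\mathcal O$ and $Q$ quadratic. By \eqref{exp}, the tangency of $f_1$ gives $Q(w)=dQ(w)\,\hat G^{-1}Dw$. The claim then yields $Q=0$. The tangency of $f_0$ now gives $v^TKw=0$ on $T_0\mathcal O$, so $Kv$ is a multiple of $\hat Gv$. But $Kv=(t-1,1-t,0)$ and $(\hat Gv)_3=t+6>0$. Hence $t=1$, that is, $v=\one$.

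We are thus in the setting of Lemma \ref{special}, with $W=\mathcal O$. By (i), $G(\theta)^{-1}a$ and $G(\theta)^{-1}K\theta$ are tangent to $W$. The vectors $a$ and $K\theta$ span $\{a'\cdot\one=0\}$ when $\theta_1\ne\theta_2$, hence on a dense subset of $W$. This contradicts (ii), and (H2) holds.

\subsubsection{Hypothesis (H3)}
In dimension $3$, a polynomial one-form that annihilates $b$ and $A\theta$ is a polynomial multiple of $\det(b,A\theta,\cdot)$. Multiplying the three columns by $G$, we can write it as $\omega_\theta(w)=P(\theta)\,[\theta,w]$, where
\begin{multline*}
[v,w]=\det(a/\alpha_0,Dv,\hat Gw)\\
=M_1v_1(4w_1+10w_2+6w_3)\\
-(M_2v_2+M_3v_3)(3w_1+3w_2+w_3).
\end{multline*}
In both cases of (H3), we show that $P=0$. This contradicts $d\omega\ne0$.

If $d\omega=d\cA_1^x$, then $P$ is constant and $d\omega(v,w)=P\,([v,w]-[w,v])$. By \eqref{curv}, the vector $\mathbf k=(2,-1,2)$ is in the kernel of $d\omega$. Pairing it with $(0,0,1)$ gives $P\,(12M_1+M_2+3M_3)=0$, so $P=0$.

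If $d\omega=d\cA_2^y$, then $P$ is linear and
$$
d\omega_v(v,w)=P(v)\bigl(2[v,w]-[w,v]\bigr)-P(w)\,[v,v].
$$
Since $R^*\cA=-\cA$, this vanishes whenever $Rv=\pm v$ and $Rw=w$. Let $\mathbf e=(0,1,0)$, $\mathbf s=(1,0,1)$, $\mathbf u=(1,0,-1)$ and $X=10M_1-3M_3$. The pairs $(v,w)=(\mathbf e,\mathbf s)$ and $(\mathbf s,\mathbf e)$ give
\begin{align*}
-(X+8M_2)\,P(\mathbf e)+3M_2\,P(\mathbf s)&=0,\\
-(10M_1-4M_3)\,P(\mathbf e)+(2X+4M_2)\,P(\mathbf s)&=0 .
\end{align*}
The determinant of this system is $-2(X+4M_2)^2-10M_1M_2<0$, so $P(\mathbf e)=P(\mathbf s)=0$. The pair $(\mathbf u,\mathbf e)$ then gives $(20M_1+2M_2+6M_3)P(\mathbf u)=0$. Hence $P=0$.

Lemma \ref{transfer} now yields (T) and (S), and we conclude with Theorem \ref{crit}. \hfill$\square$

\section{CONCLUSION AND PERSPECTIVES}\label{persp}

We proved that, with positive moments and anisotropic drag, one bent joint is exactly what the planar 3-link swimmer needs in order to be steered by one coil with arbitrarily weak fields. The same coil then steers any number of identical non-interacting copies with distinct initial headings. For longer chains, almost every rest shape has this property.

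The construction is open-loop and uses the exact model and initial headings. Its expansions amplify errors, and we gave no bound on its duration. It would be useful to estimate the minimal time as a function of $n$ and $\epsilon$, and to add feedback in order to handle noise and interactions.

Two other questions remain. The first is to describe the exceptional rest shapes in Theorem \ref{many}. The second is whether one coil suffices in three dimensions. There, the orientations relative to the field form a sphere, and the circle argument of Lemma \ref{mobius} no longer applies.

\end{document}
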